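\documentclass[reqno,11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\Ad}{Ad}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{rmk}[theorem]{Remark}

\title[Spectral atoms of random geometric graphs]{The atoms of the limit spectral measure of random geometric graphs in dimension at least two}
\author{Claude}
\date{Autonomous unpublished manuscript}

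\begin{document}

\begin{abstract}
We study the limit spectral measure of the normalized Laplacian of a random geometric graph in the thermodynamic regime. On every closed Riemannian manifold of dimension at least two, and for every value of the radius parameter, we prove that its atoms are exactly the algebraic numbers all of whose conjugates lie in $[0,2]$. When the limiting Poisson model percolates, each of them except $0$ and $2$ is also an atom of the part of the measure carried by the infinite component. The main step is deterministic: every such number is a normalized Laplacian eigenvalue of a connected unit disk graph. For the adjacency matrix, again in dimension at least two, the atoms are exactly the totally real algebraic integers.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Random geometric graphs and their spectrum}
The eigenvalue histograms of sparse random geometric graphs have sharp peaks, which have been studied by several authors \cite{BEJ,NGB,DK,SD}. In the limit these peaks become atoms of a deterministic measure, and this paper is about their locations. We first recall the setting of Lerario and Mulas \cite{LM}.

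Let $M$ be a closed Riemannian manifold of dimension $m$ and volume one, and fix $\alpha>0$. The \emph{random geometric graph} $\Gamma_n$ has as vertices $n$ independent uniform points $p_1,\ldots,p_n$ of $M$, two of them being adjacent when their distance is at most $2\alpha n^{-1/m}$. This is the \emph{thermodynamic regime}, in which the mean degree stays bounded. Write $A$ and $D$ for the adjacency and degree matrices of a graph, and
\[
\hat L=I-D^{-1/2}AD^{-1/2}
\]
for its \emph{normalized Laplacian}, with the convention that an isolated vertex contributes the eigenvalue $0$. Let $\mu_n$ be the empirical spectral measure of $\hat L$ for $\Gamma_n$. The measures $\E\mu_n$ converge weakly to a probability measure $\mu$ on $[0,2]$ which depends only on $m$ and $\alpha$ (see \cite{LM} and Proposition \ref{prop:limit}).

\subsection{The atoms of the limit measure}
In \cite[Corollary 7.3]{LM} the atoms of $\mu$ are described as the eigenvalues of finite geometric graphs in $\R^m$. This does not tell us whether a given number is an atom. As discussed in \cite[Section 5]{LM}, every dimension has forbidden graphs, and for $m\geq2$ the graphs that do occur are NP-hard to recognize. We are led to the following question.
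\begin{center}
\emph{Which numbers are atoms of $\mu$, and do new ones appear as the dimension grows?}
\end{center}
The characteristic polynomial of $\hat L$ has rational coefficients and all its roots are in $[0,2]$. Hence every eigenvalue of a finite graph belongs to
\[
\cA:=\{\text{algebraic numbers all of whose conjugates lie in }[0,2]\}.
\]
Our main result, Theorem \ref{thm:main}, is that from dimension two onwards there is no other restriction:
\begin{equation}\label{eq:main}
\mu(\{\lambda\})>0\iff\lambda\in\cA\qquad(m\geq2,\ \alpha>0).
\end{equation}
For instance, $1+1/\sqrt3$ and all rational numbers in $[0,2]$ are atoms, while $\sqrt2$ and $\sqrt[3]{2}$ are not. The atoms are not produced by small components only: in the percolating regime, the part of $\mu$ carried by the infinite component has $\cA\setminus\{0,2\}$ as its set of atoms.

\subsection{Eigenvalues of geometric graphs}
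Behind \eqref{eq:main} is the fact that every element of $\cA$ is a normalized Laplacian eigenvalue of a connected \emph{unit disk graph}, that is, of a geometric graph in $\R^2$ (Theorem \ref{thm:normalized} and Corollary \ref{cor:poly}). Two requirements pull against each other here. An eigenvalue with a large prime in its denominator forces a vertex of large degree (Remark \ref{rmk:small}), hence a large clique. An eigenvalue close to $2$ requires a nearly bipartite piece of the graph. Moreover, one graph has to serve all conjugates at once.

We use a ladder of cliques on which the eigenvalue equation becomes a continued fraction. The ladder begins with single vertices, which steer the continued fraction into a prescribed open set at all conjugates simultaneously. Its remaining part reaches the required value exactly. This needs rational coefficients, and we encode their reciprocals as sums of reciprocals of degrees. The construction closes up because the room available in the cliques grows exponentially along the ladder, while the number of digits to be encoded grows only linearly.

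\subsection{The adjacency matrix}
A different and shorter construction shows that every adjacency eigenvalue of a finite graph is an adjacency eigenvalue of a unit disk graph. Together with a theorem of Estes, this shows that for $m\geq 2$ the atoms of the limit adjacency spectrum are the totally real algebraic integers. For $m=1$ we prove only that the algebraic conditions are necessary, for both matrices, and we leave their sufficiency open. We do not treat the matrix $D-A$.

\begin{rmk}[Related work on random geometric graphs]
The peaks explained in \cite{BEJ,NGB,DK,SD} come mainly from vertices with identical neighbourhoods. These give the adjacency eigenvalues $-1$ and $0$, and integer eigenvalues of $D-A$. For percolation on lattices, finitely supported eigenfunctions on the infinite cluster were obtained from mirror symmetries in \cite{KE,CCFST}, a device that we also use, and the atoms are identified with the eigenvalues of finite clusters in \cite{Ves}. To our knowledge, the set of atoms has not previously been determined explicitly for random geometric graphs.
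\end{rmk}

\begin{rmk}[Related work on prescribed eigenvalues]
Estes \cite{Estes} proved Hoffman's conjecture that every totally real algebraic integer is an adjacency eigenvalue of a graph; see also \cite{BEG}. Salez \cite{Salez} showed that the graph can be taken to be a tree, and thereby found the atoms of the limit adjacency spectrum of sparse Erd\H{o}s--R\'enyi graphs. His result is the closest predecessor of ours. His proof attaches arbitrarily many branches to one vertex, which is impossible in a geometric graph of fixed dimension.
\end{rmk}

\subsection*{Structure of the paper}
Section \ref{sec:geo} reduces the construction of eigenfunctions to periodic configurations in a strip. Section \ref{sec:norm} treats the normalized Laplacian and Section \ref{sec:adj} the adjacency matrix. In Section \ref{sec:random} we return to random graphs and prove \eqref{eq:main}.

\section{Geometric graphs}\label{sec:geo}

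\begin{definition}[Geometric graph]
For a locally finite set $X\subset\R^m$, let $\Gamma(X)$ be the graph on $X$ in which distinct points are adjacent when their distance is at most $1$. We call $X$ \emph{nondegenerate} if no two of its points are at distance exactly $1$.
\end{definition}

Given $\theta\in\R$, we consider two equations for a function $f$ on the vertices of a graph:
\begin{align}
\sum_{w\sim v}f(w)&=\theta\deg(v)f(v)\quad\text{for all }v,\label{eq:N}\\
\sum_{w\sim v}f(w)&=\theta f(v)\quad\text{for all }v.\label{eq:A}
\end{align}
On a graph without isolated vertices, \eqref{eq:N} says that $\hat L D^{1/2}f=(1-\theta)D^{1/2}f$.

\begin{definition}[Localized solution]
A \emph{localized solution} of \eqref{eq:N} or \eqref{eq:A} consists of a finite nondegenerate set $X\subset\R^2$ with $\Gamma(X)$ connected, a solution $f\neq0$ on $\Gamma(X)$, and a point $z\in X$, called the \emph{handle}, such that
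\[
|z|>1+\max\{|x|:x\in\supp f\}.
\]
\end{definition}

\begin{rmk}\label{rmk:extend}
If we add points at distance greater than $1$ from $\supp f$ and extend $f$ by zero, it remains a solution. Indeed, the left-hand side is unchanged at old vertices and is zero at new ones, and degrees change only where $f=0$. Thus a localized solution can be attached to a larger graph by its handle.
\end{rmk}

\begin{lem}[Rolling up a strip]\label{lem:roll}
Let $Y\subset[0,\infty)\times\R$ be nondegenerate and consist of finitely many orbits of the translation by $(0,\ell)$, where $\ell>0$. Let $f$ be a solution of \eqref{eq:N} or \eqref{eq:A} on $\Gamma(Y)$ which is invariant under this translation. Suppose that some point $(x_*,y_*)\in Y$ is joined to $\supp f$ by a path and satisfies
\[
x_*>1+\max\{x:(x,y)\in\supp f\}.
\]
Then the same equation has a localized solution.
\end{lem}

\begin{proof}
Let $R=J\ell/2\pi$ with $J$ a large integer, and put $\psi(x,y)=(R+x)(\cos\frac yR,\sin\frac yR)$. Then $\psi(Y)$ is finite and $f$ descends to it. We have
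\[
|\psi(x,y)-\psi(x',y')|^2=(x-x')^2+4(R+x)(R+x')\sin^2\frac{y-y'}{2R}.
\]
We may choose representatives with $|y-y'|\leq\pi R$. If $|y-y'|\geq2$, the distance between the images is at least $4/\pi>1$. Up to translation there are finitely many pairs with $|y-y'|<2$, and for each of them the distance between the images tends, as $J\to\infty$, to the original distance, which is not $1$. So for large $J$ the set $\psi(Y)$ is nondegenerate, and $\psi$ maps the neighbours of each point bijectively onto the neighbours of its image. The equation is therefore preserved. We keep the component of $\psi(x_*,y_*)$ and take this point as the handle.
\end{proof}

\section{The normalized Laplacian of a geometric graph}\label{sec:norm}

\begin{theorem}\label{thm:normalized}
If $\theta$ is an algebraic number all of whose conjugates lie in $(-1,1)$, then \eqref{eq:N} has a localized solution.
\end{theorem}

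The proof is given in Section \ref{sec:proof}. We first record a consequence.

\begin{cor}\label{cor:poly}
The normalized Laplacian eigenvalues of finite connected unit disk graphs are exactly the elements of $\cA$. Moreover, every polynomial in $\Q[x]$ with all its roots in $(0,2)$ divides the characteristic polynomial of $\hat L$ for some such graph.
\end{cor}

\begin{proof}
For each root $\lambda$, counted with multiplicity, take a localized solution with $\theta=1-\lambda$, and translate these far apart. Around each one draw the closed disk of radius $1+\max_{\supp f}|x|$. The complement of these disjoint disks is open and connected and contains the handles, so we can join the handles by chains of points in it. By Remark \ref{rmk:extend} the resulting connected graph has the required eigenfunctions, with disjoint supports. The only elements of $\cA$ with a conjugate in $\{0,2\}$ are $0$ and $2$, and these are the eigenvalues of a single edge.
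\end{proof}

In particular, the spectrum of any finite connected non-bipartite graph is contained, with multiplicities, in that of a connected unit disk graph.

\subsection{Proof of Theorem \ref{thm:normalized}}\label{sec:proof}

\subsubsection{Ladders of cliques}
By a \emph{word} we mean a finite sequence of real numbers, called its \emph{letters}.

\begin{definition}[Admissible word]
A word $(c_1,\ldots,c_n)$ is \emph{admissible} if there are positive integers $a_i$ and $d_{i,1},\ldots,d_{i,a_i}$ such that, with $a_0=a_{n+1}=0$,
\begin{equation}\label{eq:adm}
\frac1{c_i}=\sum_{v=1}^{a_i}\frac1{d_{i,v}},\qquad d_{i,v}\geq b_i:=a_{i-1}+2a_i+a_{i+1}-2,
\end{equation}
and the inequalities are strict for $i=n$.
\end{definition}

\begin{prop}\label{prop:ladder}
Let $(c_1,\ldots,c_n)$ be admissible, let $\theta\in\R$, and define
\begin{equation}\label{eq:rec}
g_{n+1}=0,\qquad g_n=1,\qquad g_{i-1}=\theta c_ig_i-g_{i+1}\quad(1\leq i\leq n).
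\end{equation}
If $g_0=0$, then \eqref{eq:N} has a localized solution.
\end{prop}

\begin{proof}
Put $e_{i,v}=d_{i,v}-b_i$ and $e_{i,0}=0$, ordering the $d_{i,v}$ so that $e_{i,v}$ is nondecreasing in $v$. Take $\eta>0$ small and $\rho$ with $1<2\rho<1/\cos(\eta/2)$. All approximate distances below become exact as $\eta\to0$.

\emph{The ladder.} For $1\leq i\leq n$ and $1\leq v\leq a_i$, let
\[
p^{\pm}_{i,v}=(0.9\,i,0)\pm\rho(\sin v\eta,\cos v\eta).
\]
These points are close to $(0.9\,i,\pm\frac12)$. Two distinct points with the same sign are adjacent exactly when their first indices differ by at most one. Points with opposite signs and different first indices are not adjacent. Finally,
\[
|p^+_{i,v}-p^-_{i,w}|=2\rho\cos\frac{(v-w)\eta}2
\]
is less than $1$ if $v\neq w$ and greater than $1$ if $v=w$. Hence $p^\pm_{i,v}$ has $b_i$ neighbours in the ladder.

\emph{Adjusting the degrees.} Let $y_0=1.46$ and, for $v\geq0$,
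\[
r_v=\rho\sin v\eta+\sqrt{1-(y_0-\rho\cos v\eta)^2}.
\]
For $v\leq\max_i a_i$ these numbers are close to $\sqrt{1-0.96^2}=0.28$. They increase strictly with $v$, because the derivative of this expression with respect to the angle $v\eta$ is close to $\frac12$. For each $i$ and $1\leq v\leq a_i$, choose $e_{i,v}-e_{i,v-1}$ distinct numbers $r\in(r_{v-1},r_v)$, and for each of them add the two \emph{auxiliary points}
\[
(0.9\,i,0)\pm(r,y_0).
\]
The upper one is adjacent to $p^+_{i,w}$ exactly when $r<r_w$, that is, when $v\leq w$. It has no other neighbours in the ladder, all other distances being at least approximately $\sqrt{0.62^2+0.96^2}>1.1$. The lower one behaves symmetrically. Thus $p^\pm_{i,w}$ gains $e_{i,w}$ neighbours and has degree $d_{i,w}$. We also add the point $z=(0.9\,n+1.18,y_0)$, which has no neighbour in the ladder.

Let $Y$ be the orbit of this configuration under the group generated by the reflections in the lines $y=\pm y_0$. It has period $(0,4y_0)$. The new points are at vertical distance greater than $1.9$ from the ladder, so its degrees do not change. Distances between points on one mirror line are close to multiples of $0.9$, and it follows that $Y$ is nondegenerate.

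\emph{The solution.} Set
\[
f(p^\pm_{i,v})=\pm\frac{c_ig_i}{d_{i,v}},
\]
let $f=0$ on the mirror lines, and extend $f$ to be odd under both reflections. It then has period $(0,4y_0)$. At a point of a mirror line, both sides of \eqref{eq:N} vanish by oddness. By \eqref{eq:adm} we have $\sum_vf(p^\pm_{i,v})=\pm g_i$. As $g_0=g_{n+1}=0$, the sum of $f$ over the neighbours of $p=p^+_{i,v}$ is
\[
g_{i-1}+g_{i+1}+\bigl(g_i-f(p)\bigr)-\bigl(g_i-f(p)\bigr)=\theta c_ig_i=\theta d_{i,v}f(p).
\]
The same computation applies to $p^-_{i,v}$, so \eqref{eq:N} holds on all of $Y$.

Since $e_{n,1}\geq1$, some auxiliary point is adjacent both to $z$ and to $p^+_{n,1}$, and $f(p^+_{n,1})\neq0$. We may therefore apply Lemma \ref{lem:roll} with $(x_*,y_*)=z$.
\end{proof}

\begin{ex}\label{ex:zero}
The words $(1)$ and $(1,3,3)$ are admissible, with all $a_i=1$. The first has $g_0=0$ for $\theta=0$, and the second for $\theta=\pm2/3$.
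\end{ex}

\subsubsection{Continued fractions}
From now on $\theta\neq0$ is as in Theorem \ref{thm:normalized}. Let $s=\theta^{-2}$ and $K=\Q(s)$. The conjugates $s_1,\ldots,s_k$ of $s$ are distinct real numbers greater than $1$. Through the corresponding embeddings we regard $K$ as a subset of $\R^k$, and $\mathbb P^1(K)$ as a subset of $\mathbb P^1(\R)^k$. For $c\in\R$ and a word $w=(c_1,\ldots,c_n)$, let
\[
\Phi_c(u)=\Bigl(c-\frac{s_j}{u_j}\Bigr)_{j=1}^k,\qquad\Phi_w=\Phi_{c_1}\circ\cdots\circ\Phi_{c_n}.
\]
These maps belong to the group $G=\mathrm{PSL}_2(\R)^k$, which acts transitively on $\mathbb P^1(\R)^k$. If $c$ is rational, $\Phi_c$ acts on $\mathbb P^1(K)$ as $u\mapsto c-s/u$. For a rational word, \eqref{eq:rec} gives
$[g_{i-1}:\theta g_i]=\Phi_{c_i}([g_i:\theta g_{i+1}])$.
By Proposition \ref{prop:ladder}, it is therefore enough to find an admissible word $w$ with
\begin{equation}\label{eq:goal}
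\Phi_w(\infty)=0.
\end{equation}

The first lemma concerns the thin part of the ladder.

\begin{lem}\label{lem:dense}
The semigroup generated by $\Phi_2$ and $\Phi_3$ is dense in $G$.
\end{lem}

\begin{proof}
Let $\Sigma$ be its closure. Write $\Phi_c=T^cS$ for $c\in\Z$, where $S=\Phi_0$ is an involution and $T$ adds $1$ to every coordinate. In the $j$-th factor, $\Phi_c$ has $\mathrm{trace}^2/\det=c^2/s_j$. Thus $\Phi_1$ and $\Phi_2$ are elliptic in every factor, and each lies in a compact subgroup of $G$. In a compact group the inverse of an element is a limit of its positive powers, so $\Phi_2^{-1}\in\Sigma$. It follows that $\Sigma$ contains
\[
T=\Phi_3\Phi_2^{-1},\qquad S=\Phi_2^{-1}T^2,\qquad T^{-1}=TS\Phi_2^{-1}.
\]
Hence $\Sigma$ is the closure of the group $\langle S,T\rangle$. Its Lie algebra $\mathfrak h$ is a submodule of $\mathfrak{sl}_2(\R)^k$ for the adjoint action of this group.

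Each of the $k$ summands is irreducible. Indeed, $T$ and $STS$ are nontrivial unipotents fixing $\infty$ and $0$ respectively, so an invariant subspace is invariant under brackets with their logarithms, and these generate $\mathfrak{sl}_2(\R)$. The summands are pairwise non-isomorphic, since $\Ad(\Phi_1)$ has trace $1/s_j-1$ on the $j$-th. Consequently $\mathfrak h$ is a sum of some of them.

The element $\Phi_1$ has infinite order in every factor. Otherwise $1/s_j=\zeta+\zeta^{-1}+2$ for a root of unity $\zeta$, and $1/s$ would be an algebraic integer whose norm lies in $(0,1)$. So the closure of $\langle\Phi_1\rangle$ is a compact Lie group with infinite image in every factor, and its Lie algebra projects nontrivially to every summand. Therefore $\mathfrak h=\mathfrak{sl}_2(\R)^k$, and $\Sigma=G$ because $G$ is connected.
\end{proof}

The next lemma is a local form of the classical expansion into a Stieltjes continued fraction. We denote by $\hgt$ the absolute logarithmic Weil height, with $\hgt(\infty)=0$. We use the following standard properties \cite[Section 1.5]{BG}: conjugate numbers have the same height, $\hgt(p/q)=\log\max(|p|,|q|)$ for coprime integers $p,q$, and a sum, difference, product or quotient of $x$ and $y$ has height at most $\hgt(x)+\hgt(y)+\log2$.

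\begin{lem}\label{lem:exact}
There are a nonempty open set $V\subset(0,\infty)^k$, a constant $C_1$, and a continuous map $\gamma:V\to(10,\infty)^{2k-1}$ such that
\[
\Phi_{\gamma(u)}(\infty)=u\qquad(u\in V).
\]
If $u\in K\cap V$, the letters of $\gamma(u)$ are rational and have height at most $C_1(\hgt(u)+1)$.
\end{lem}

\begin{proof}
Let $l=2k-1$ and fix an integer $C>10$ with $C^2>4\max_js_j$. Define polynomials in $t$ by
\[
Q_{l+2}=0,\qquad Q_{l+1}=1,\qquad Q_i=CQ_{i+1}-tQ_{i+2}.
\]
Downward induction gives, for $1\leq i\leq l$,
\[
\deg Q_i\leq\Bigl\lfloor\frac{l+1-i}2\Bigr\rfloor,\qquad Q_i(0)=C^{l+1-i},\qquad Q_i(s_j)\geq\frac C2Q_{i+1}(s_j)>0.
\]
For $u\in\R^k$, put $P_2=Q_2$ and let $P_1$ be the polynomial of degree less than $k$ with $P_1(s_j)=u_jP_2(s_j)$ for all $j$. For $i=1,\ldots,l$ define successively
\[
\gamma_i(u)=\frac{P_i(0)}{P_{i+1}(0)},\qquad P_{i+2}=\frac{\gamma_i(u)P_{i+1}-P_i}t.
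\]
At the point $u=(Q_1(s_j)/Q_2(s_j))_j$ we get $P_i=Q_i$ and $\gamma_i=C$. So on a neighbourhood $V\subset(0,\infty)^k$ of this point the $\gamma_i$ are defined, continuous and greater than $10$, and $P_{l+1}(0)\neq0$.

By induction $\deg P_i\leq\lfloor(l+1-i)/2\rfloor$, so $P_{l+1}$ is constant and $P_{l+2}=0$. In the $j$-th coordinate, $\Phi_{\gamma_i}$ sends $[P_{i+1}(s_j):P_{i+2}(s_j)]$ to $[P_i(s_j):P_{i+1}(s_j)]$. This gives $\Phi_{\gamma(u)}(\infty)=u$.

If $u\in K$, then $P_1$ is the rational polynomial of degree less than $k$ with $P_1(s)=uP_2(s)$, so all $\gamma_i(u)$ are rational. They are obtained from the conjugates of $u$ and fixed algebraic numbers by a fixed sequence of field operations, which gives the height bound.
\end{proof}

The letters of $\gamma(u)$ may require large cliques, and by \eqref{eq:adm} these cannot simply be placed next to the thin part. The following covering property, of a kind familiar from iterated function systems, lets us postpone the use of Lemma \ref{lem:exact} for as long as we like.

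\begin{lem}\label{lem:cover}
There are a nonempty open set $U\subset V$ and a finite set $\mathcal W$ of nonempty words, with rational letters greater than $10$, such that for every $u\in U$ some $w\in\mathcal W$ satisfies $\Phi_w^{-1}(u)\in U$.
\end{lem}

\begin{proof}
Choose a closed ball $B\subset V$ with centre $u^*$ and radius $2r$, and let $U$ be the concentric open ball of radius $r$. As $b\to\infty$, all coordinates of $\Phi_b(u^*)$ tend to $\infty$. By Lemma \ref{lem:exact} and compactness, for some $b>10$ the continuous map
\[
\Psi(v)=\Phi_{\gamma(v)}\Phi_b(u^*)
\]
satisfies $|\Psi(v)-v|\leq r$ on $B$. For $u\in\overline U$, the map $v\mapsto u+v-\Psi(v)$ then sends $B$ to itself, and Brouwer's theorem gives $v\in B$ with $\Psi(v)=u$. Thus the word $w=(\gamma(v),b)$ has $\Phi_w^{-1}(u)=u^*$. For a sufficiently close rational word $w'$, the map $\Phi_{w'}^{-1}$ sends a neighbourhood of $u$ into $U$. Finitely many such neighbourhoods cover $\overline U$.
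\end{proof}

\subsubsection{Unit fractions}
We use a version of the binary method for Egyptian fractions (see \cite{Epp}). Repeated denominators are allowed.

\begin{lem}\label{lem:egypt}
Let $N$ be a positive integer and let $c\geq10$ be a rational number with numerator at most $2^N$. Then $1/c$ is a sum of at most $4N$ unit fractions, each with denominator at least $20N$.
\end{lem}

\begin{proof}
Write $c=q/p$ in lowest terms. Two divisions with remainder give
\[
20N\,2^Np=(2^Nn_0+n_1)q+n_2,\qquad 0\leq n_1<2^N,\quad0\leq n_2<q\leq2^N,
\]
where $0\leq n_0\leq20N/c\leq2N$. Therefore
\[
\frac1c=\frac{n_0}{20N}+\frac{n_1}{20N\,2^N}+\frac{n_2}{20N\,2^Nq}.
\]
The first term is a sum of $n_0$ copies of $1/(20N)$. Expanding $n_1$ and $n_2$ in base two turns each of the others into at most $N$ unit fractions with denominators divisible by $20N$.
\end{proof}

\subsubsection{Assembling the word}
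\begin{proof}[Proof of Theorem \ref{thm:normalized}]
The case $\theta=0$ follows from Example \ref{ex:zero}, so let $\theta\neq0$. Take $U$ and $\mathcal W$ from Lemma \ref{lem:cover}, and choose $N\geq1$ such that all letters occurring in $\mathcal W$ have numerator at most $2^N$.

The set of $\phi\in G$ with $\phi^{-1}(0)\in\Phi_{4N+1}(U)$ is open and nonempty. By Lemma \ref{lem:dense} there is a word $w_0$ with letters in $\{2,3\}$ such that
\[
u^{(0)}:=(\Phi_{w_0}\Phi_{4N+1})^{-1}(0)\in K\cap U.
\]
Choose successively $w_1,w_2,\ldots\in\mathcal W$ with $u^{(J)}:=\Phi_{w_J}^{-1}(u^{(J-1)})\in K\cap U$. For every $J\geq1$, Lemma \ref{lem:exact} shows that the concatenation
\begin{equation}\label{eq:word}
\bigl(w_0,\ 4N+1,\ w_1,\ldots,w_J,\ \gamma(u^{(J)})\bigr)
\end{equation}
satisfies \eqref{eq:goal}. We show that it is admissible when $J$ is large.

We have $\Phi_c^{-1}(u)=s/(c-u)$, and $\mathcal W$ is finite. So each step from $u^{(J-1)}$ to $u^{(J)}$ increases the height by at most a constant. By Lemma \ref{lem:exact}, the numerators of the letters of $\gamma(u^{(J)})$ are at most $e^{C_2J}$, with $C_2$ independent of $J$. Fix $J$ with
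\[
e^{C_2J}\leq2^{2^JN}.
\]

Number the letters of \eqref{eq:word} that follow the letter $4N+1$ by $j=0,1,2,\ldots$, and put $N_j=2^jN$. The letters of $\gamma(u^{(J)})$ have $j\geq J$, so for every $j$ the $j$-th letter has numerator at most $2^{N_j}$. By Lemma \ref{lem:egypt}, its reciprocal is a sum of at most $4N_j$ unit fractions with denominators at least $20N_j$. For the letters of $w_0$ and for the letter $4N+1$ we use a single unit fraction.

It remains to check the inequalities in \eqref{eq:adm}. At a letter of $w_0$ we have $b_i\leq2$. At the letter $4N+1$ we have $b_i\leq1+4N$. At the $j$-th subsequent letter we have
\[
b_i\leq4N_j+8N_j+8N_j-2<20N_j.
\]
The word is therefore admissible, and Proposition \ref{prop:ladder} applies.
\end{proof}

\section{The adjacency matrix of a geometric graph}\label{sec:adj}

Recall that an algebraic number is \emph{totally real} if all its conjugates are real.

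\begin{theorem}\label{thm:adj}
If $\theta$ is a totally real algebraic integer, then \eqref{eq:A} has a localized solution. In particular, $\theta$ is an adjacency eigenvalue of a connected unit disk graph.
\end{theorem}

\begin{proof}
By \cite{Estes} or \cite[Theorem 1]{Salez}, there is a graph $H$ on $\{1,\ldots,k\}$ and a vector $\varphi\neq0$ with $A_H\varphi=\theta\varphi$. For $x\in(0,\frac1{10})^k$ let
\[
\sigma_{ij}=\sqrt{1-(x_i-x_j)^2}.
\]
The analytic functions $1$ and $\sigma_{ij}$, $i<j$, are linearly independent, because $\partial_i\partial_j$ annihilates all of them except $\sigma_{ij}$. Each nontrivial rational relation thus holds only on a null set. We fix $x$ at which their values are linearly independent over $\Q$; in particular the $x_i$ are distinct. By Kronecker's theorem there is $\eta\in(0,\frac12)$ such that
\[
\frac{\sigma_{ij}}\eta\in
\begin{cases}
(0,1)+3\Z&\text{if }i=j\text{ or }i\sim j\text{ in }H,\\
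(1,2)+3\Z&\text{otherwise.}
\end{cases}
\]
Then $Y_0=\{x_1,\ldots,x_k\}\times\eta\Z$ is nondegenerate. Its distinct points $(x_i,\eta t)$ and $(x_j,\eta t')$ are adjacent exactly when $|t-t'|\leq\lfloor\sigma_{ij}/\eta\rfloor$.

Let $\chi(t)=\sin(2\pi t/3)$ and $f(x_i,\eta t)=\chi(t)\varphi_i$. The sum $\sum_{|r|\leq q}\chi(t+r)$ equals $\chi(t)$ if $q\equiv0$ and vanishes if $q\equiv1\pmod 3$. Hence the sum of $f$ over $(x_i,\eta t)$ and its neighbours is
\[
\chi(t)\Bigl(\varphi_i+\sum_{j\sim i}\varphi_j\Bigr)=(1+\theta)f(x_i,\eta t),
\]
and $f$ solves \eqref{eq:A} on $\Gamma(Y_0)$.

Now add the points $\{x',x''\}\times3\eta\Z$, with $x'$ close to $\frac12$ and $x''$ close to $\frac54$, chosen so that the set remains nondegenerate. Put $f=0$ on them. Since $f$ is odd under the reflection in each line $y\in3\eta\Z$, equation \eqref{eq:A} still holds. The point $(x'',0)$ is joined through $(x',0)$ to every $(x_i,\eta)$, so Lemma \ref{lem:roll} applies with $\ell=3\eta$.
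\end{proof}

\section{Random geometric graphs}\label{sec:random}

Let $\mu_n$ and $\nu_n$ be the empirical spectral measures of $\hat L$ and of $A$ for $\Gamma_n$.

\begin{definition}[The Poisson model]
Let $P$ be a Poisson process of intensity $(2\alpha)^m$ in $\R^m$ and let $\Gamma_\infty=\Gamma(P\cup\{0\})$. Let $\mu_0$ be the spectral measure, at the vector $\delta_0$, of the bounded self-adjoint operator $\hat L$ on $\ell^2(\Gamma_\infty)$. Denote by $\mathcal C$ the component of $0$ and set
\[
\mu=\E\mu_0,\qquad\mu^\infty=\E\bigl[\mathbf 1_{\{|\mathcal C|=\infty\}}\,\mu_0\bigr].
\]
We say that the model \emph{percolates} if $\mathbb P(|\mathcal C|=\infty)>0$. For $m\geq2$ this is the case for all $\alpha$ above a finite critical value \cite{Pen}.
\end{definition}

\begin{prop}\label{prop:limit}
Let $m\geq1$ and $\alpha>0$. Then $\E\mu_n$ converges weakly to $\mu$, and $\E\nu_n$ converges weakly to a probability measure $\nu$. For every $\lambda\in\R$,
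\[
\E\mu_n(\{\lambda\})\to\mu(\{\lambda\})\qquad\text{and}\qquad\E\nu_n(\{\lambda\})\to\nu(\{\lambda\}).
\]
In particular, the atoms of $\mu$ lie in $\cA$ and those of $\nu$ are totally real algebraic integers.
\end{prop}

\begin{theorem}\label{thm:main}
Let $m\geq2$ and $\alpha>0$.
\begin{enumerate}
\item The set of atoms of $\mu$ is $\cA$.
\item If the model percolates, the set of atoms of $\mu^\infty$ is $\cA\setminus\{0,2\}$.
\item The set of atoms of $\nu$ is the set of totally real algebraic integers.
\end{enumerate}
\end{theorem}

For $m\geq2$ and either matrix, a real number is thus either never an eigenvalue of $\Gamma_n$, or has expected multiplicity asymptotic to a positive multiple of $n$.

\begin{rmk}
In \cite[Corollary 7.3]{LM} the limit measure is written as a sum of point masses. The tail estimate behind this representation, \cite[Lemma 7.2]{LM}, is obtained for each $n$ separately, and so does not control a giant component. We do not use the representation, and we do not claim that $\mu$ is purely atomic. This is why we include a proof of Proposition \ref{prop:limit}, although its ingredients are standard.
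\end{rmk}

\subsection{Proof of Proposition \ref{prop:limit}}
The following lemma is a variant of L\"uck's approximation argument \cite{Luck}; see also \cite{Ves,ATV}.

\begin{lem}\label{lem:luck}
For $\delta>0$ and $H\geq4$ there are $\varepsilon>0$ and a finite set $F\subset\R$ with the following property. If $\omega$ is the empirical spectral measure of $\hat L$ or of $A$ for a finite graph of average degree at most $H$, then $\omega(I\setminus F)\leq\delta$ for every interval $I$ of length less than $\varepsilon$.
\end{lem}

\begin{proof}
Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues, so that $\sum_i\lambda_i^2\leq Hn$. Let $\tilde D$ be the diagonal matrix with entries $\max(\deg v,1)$. Put $\Delta=\det\tilde D$ in the case of $\hat L$, and $\Delta=1$ in the case of $A$. Then $\Delta\leq e^{Hn}$, and
\begin{equation}\label{eq:char}
\Xi(x)=\Delta\prod_i(x-\lambda_i)
\end{equation}
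has integer coefficients, being $\det(x\tilde D-D+A)$ or $\det(xI-A)$.

Suppose that an eigenvalue has multiplicity $e\geq\delta n/2$, and let $Q\in\Z[x]$ be its primitive minimal polynomial. By Gauss's lemma $Q^e$ divides $\Xi$ in $\Z[x]$. So $Q$ has degree at most $2/\delta$, leading coefficient at most $\exp(2H/\delta)$ in absolute value, and roots bounded by $\sqrt{2H/\delta}$. There are finitely many such polynomials, and we let $F$ be the set of their real roots.

The resultant of $\Xi(x)$ and $\Xi(x+t)$ is $\Delta^{2n}\prod_{i,j}(t+\lambda_i-\lambda_j)\in\Z[t]$, and its lowest nonzero coefficient has absolute value at least $1$. For $\varepsilon<1$, let $N_\varepsilon$ count the pairs $(i,j)$ with $0<|\lambda_i-\lambda_j|<\varepsilon$. Using $\log|x|\leq x^2$ for the other pairs, we get
\[
0\leq2n\log\Delta+\sum_{\lambda_i\neq\lambda_j}\log|\lambda_i-\lambda_j|\leq4Hn^2-N_\varepsilon\log(1/\varepsilon).
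\]
Choose $\varepsilon$ with $4H/\log(1/\varepsilon)\leq\delta^2/2$. Every point outside $F$ has mass less than $\delta/2$, so $p=\omega(I\setminus F)$ satisfies
\[
p^2\leq\frac{p\delta}2+\frac{N_\varepsilon}{n^2}\leq\frac{p\delta}2+\frac{\delta^2}2.
\]
This forces $p\leq\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limit}]
We use the rescaling limit of \cite{ALL}. Rescale $M$ so that the connection distance is $1$, and take normal coordinates at $p_1$. On every fixed ball the metric converges uniformly to the Euclidean one, and the other sample points converge in law to $P$. Almost surely $P\cup\{0\}$ is nondegenerate. Hence, for every $k$, the rooted graph induced on the vertices within $k$ steps of $p_1$ converges in law to the corresponding rooted graph in $\Gamma_\infty$.

The $k$-th moment of $\E\mu_n$ is $\E(\hat L^k)_{p_1p_1}$. This matrix entry is bounded by $2^k$ and depends only on the vertices within $k+1$ steps of $p_1$. So the moments converge to those of $\mu$, which gives weak convergence.

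For the adjacency matrix, the inequalities $-D\leq A\leq D$ and the min-max principle give $\nu_n(\{|x|>t\})\leq\frac2n\#\{v:\deg v>t\}$ for $t\geq0$. Given $p_1$, its degree is binomial with uniformly bounded mean. Therefore
\[
\sup_n\E\int e^{|x|}\,d\nu_n\leq2\sup_n\E e^{\deg p_1}<\infty.
\]
Since $((A^k)_{p_1p_1})^2\leq(A^{2k})_{p_1p_1}$, the entries $(A^k)_{p_1p_1}$ are uniformly integrable. So all moments of $\E\nu_n$ converge, and the exponential bound gives weak convergence.

Now fix $\lambda$, $\delta$ and $H$, and take $\varepsilon$ and $F$ from Lemma \ref{lem:luck}. Let $I\ni\lambda$ be an open interval of length less than $\varepsilon$ with $I\cap F\subset\{\lambda\}$. By Markov's inequality, the average degree of $\Gamma_n$ exceeds $H$ with probability at most $C/H$, where $C=\sup_n\E\deg p_1$. The portmanteau theorem gives
\[
\limsup_n\E\mu_n(\{\lambda\})\leq\mu(\{\lambda\})\leq\liminf_n\E\mu_n(I)\leq\liminf_n\E\mu_n(\{\lambda\})+\delta+\frac CH.
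\]
We let $\delta\to0$ and $H\to\infty$. The argument for $\nu$ is identical. In particular, every atom is an eigenvalue of a finite graph, which proves the last assertion.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
The algebraic conditions are necessary by Proposition \ref{prop:limit} and because $\mu^\infty\leq\mu$.

\subsubsection{Finite components}
Let $\lambda\in\cA$. There is a finite nondegenerate $X\subset\R^2\subset\R^m$ such that $\Gamma(X)$ is connected and has the eigenvalue $\lambda$: use Theorem \ref{thm:normalized}, or a single edge if $\lambda\in\{0,2\}$. Translate it so that $0\in X$. With positive probability, $P$ has one point very close to each point of $X\setminus\{0\}$ and no other point within distance $2$ of $X$. Then $\mathcal C\simeq\Gamma(X)$. Counting the components isomorphic to $\Gamma(X)$, we obtain
\[
\E\mu_n(\{\lambda\})\geq\frac{\mathbb P\bigl(\text{the component of $p_1$ is isomorphic to }\Gamma(X)\bigr)}{|X|}\longrightarrow\frac{\mathbb P(\mathcal C\simeq\Gamma(X))}{|X|}>0.
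\]
By Proposition \ref{prop:limit}, this proves (1). The same argument with Theorem \ref{thm:adj} proves (3).

\subsubsection{The infinite component}
On an infinite connected graph, the quadratic forms of $\hat L$ and $2I-\hat L$ at $D^{1/2}f\in\ell^2$ are the sums over the edges of $(f(v)-f(w))^2$ and of $(f(v)+f(w))^2$. If either vanishes, then $|f|$ is constant and hence zero. So $0$ and $2$ are not atoms of $\mu^\infty$.

Let $\lambda\in\cA\setminus\{0,2\}$, and take a localized solution $(X,f,z)$ of \eqref{eq:N} with $\theta=1-\lambda$. Translate it so that $0\in\supp f$. There is a closed ball $B\subset\R^m$ which contains the closed $1$-neighbourhood of $\supp f$ in its interior, does not contain $z$, and has no point of $X$ on its boundary. Choose disjoint balls $B_x$ centred at the points $x\in X$, of radius at most $1/8$, so small that these properties and the graph $\Gamma(X)$ are unchanged when each $x$ moves in $B_x$.

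Removing finitely many vertices from an infinite, connected, locally finite graph leaves an infinite component. Since the model percolates, there is therefore a ball $B'$ of radius at most $1/8$, disjoint from $B$, which with positive probability contains a vertex of an infinite component of $\Gamma(P\setminus B)$. As $m\geq2$, the complement of $B$ is connected. So we can join $B_z$ to $B'$ by a finite chain of balls disjoint from $B$, with radii at most $1/8$ and consecutive centres at distance at most $1/2$. Consider the events:
\begin{itemize}
\item[(a)] $P\cap B$ consists of exactly one point in each $B_x$ with $x\in(X\cap B)\setminus\{0\}$;
\item[(b)] $P$ meets each $B_x$ with $x\in X\setminus B$, and each ball of the chain;
\item[(c)] $B'$ contains a vertex of an infinite component of $\Gamma(P\setminus B)$.
\end{itemize}
Each has positive probability. Events (b) and (c) are increasing, so they are positively correlated by the Harris--FKG inequality \cite[Theorem 20.4]{LP}. They depend only on $P\setminus B$, so they are jointly independent of (a). Thus all three occur together with positive probability.

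When they do, $\mathcal C$ is infinite and contains an induced copy of $\Gamma(X)$, and every vertex not in this copy lies outside $B$. By Remark \ref{rmk:extend}, $D^{1/2}f$ is a finitely supported eigenfunction of $\hat L$ on $\Gamma_\infty$ with eigenvalue $\lambda$. It does not vanish at $0$, so $\mu_0(\{\lambda\})>0$. Hence $\mu^\infty(\{\lambda\})>0$, which proves (2).\qed

\begin{rmk}\label{rmk:small}
Many of these atoms are too light to be seen in simulations. Let $\lambda=p/q$ in lowest terms, with $q$ prime. If $\lambda$ has multiplicity $e$ for $\hat L$, then \eqref{eq:char} and Gauss's lemma show that $q^e$ divides the product of the nonzero degrees. So $e$ is at most the sum of the degrees that are at least $q$. By Proposition \ref{prop:limit} and Theorem \ref{thm:main}, for $m\geq2$ and $0<p<2q$,
\[
0<\mu(\{p/q\})\leq\E\bigl[Z\,\mathbf 1_{\{Z\geq q\}}\bigr],
\]
where $Z$ is the degree of $0$ in $\Gamma_\infty$. Since $Z$ is a Poisson variable, the bound decays faster than exponentially in $q$.
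\end{rmk}

\begin{thebibliography}{CCFST86}

\bibitem[ATV13]{ATV} M. Ab\'ert, A. Thom and B. Vir\'ag, \emph{Benjamini--Schramm convergence and pointwise convergence of the spectral measure}, preprint, 2013.

\bibitem[ALL18]{ALL} A. Auffinger, A. Lerario and E. Lundberg, \emph{Topologies of random geometric complexes on Riemannian manifolds in the thermodynamic limit}, arXiv:1812.09224.

\bibitem[BEG94]{BEG} H. Bass, D. R. Estes and R. M. Guralnick, \emph{Eigenvalues of symmetric matrices and graphs}, J. Algebra 168 (1994), 536--567.

\bibitem[BEJ06]{BEJ} P. Blackwell, M. Edmondson-Jones and J. Jordan, \emph{Spectra of adjacency matrices of random geometric graphs}, preprint, 2006.

\bibitem[BG06]{BG} E. Bombieri and W. Gubler, \emph{Heights in Diophantine Geometry}, Cambridge University Press, 2006.

\bibitem[CCFST86]{CCFST} J. T. Chayes, L. Chayes, J. R. Franz, J. P. Sethna and S. A. Trugman, \emph{On the density of states for the quantum percolation problem}, J. Phys. A 19 (1986), L1173--L1177.

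\bibitem[DK17]{DK} C. P. Dettmann and G. Knight, \emph{Symmetric motifs in random geometric graphs}, arXiv:1704.00640.

\bibitem[Epp95]{Epp} D. Eppstein, \emph{Ten algorithms for Egyptian fractions}, Mathematica in Education and Research 4 (1995), 5--15.

\bibitem[Est92]{Estes} D. R. Estes, \emph{Eigenvalues of symmetric integer matrices}, J. Number Theory 42 (1992), 292--296.

\bibitem[KE72]{KE} S. Kirkpatrick and T. P. Eggarter, \emph{Localized states of a binary alloy}, Phys. Rev. B 6 (1972), 3598--3609.

\bibitem[LP17]{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2017.

\bibitem[LM19]{LM} A. Lerario and R. Mulas, \emph{Random geometric complexes and graphs on Riemannian manifolds in the thermodynamic limit}, arXiv:1906.07092.

\bibitem[L\"uc94]{Luck} W. L\"uck, \emph{Approximating $L^2$-invariants by their finite-dimensional analogues}, Geom. Funct. Anal. 4 (1994), 455--481.

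\bibitem[NGB15]{NGB} A. Nyberg, T. Gross and K. E. Bassler, \emph{Mesoscopic structures and the Laplacian spectra of random geometric graphs}, J. Complex Netw. 3 (2015), 543--551.

\bibitem[Pen03]{Pen} M. Penrose, \emph{Random Geometric Graphs}, Oxford University Press, 2003.

\bibitem[Sal15]{Salez} J. Salez, \emph{Every totally real algebraic integer is a tree eigenvalue}, J. Combin. Theory Ser. B 111 (2015), 249--256.

\bibitem[SD26]{SD} L. Schaefer and B. Drossel, \emph{The different localisation properties of the eigenmodes of the Laplacian and adjacency matrix of 2D random geometric graphs}, arXiv:2603.29611.

\bibitem[Ves05]{Ves} I. Veseli\'c, \emph{Spectral analysis of percolation Hamiltonians}, Math. Ann. 331 (2005), 841--865.

\end{thebibliography}
\end{document}
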